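# Magic Orbits as Designs of High Order and the Power of Each Magic Gate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single magic gate repairs the third moment of a qudit Clifford orbit and thereby removes the overhead in shadow estimation. Here we ask how many moments are repaired by $k$ magic gates. We show that one layer of $k$ $T$ gates and one random Clifford unitary generate an approximate state design of order $2k-O(\sqrt k+k/\sqrt{\ln d})$, for every prime local dimension $d\ge5$ and every qudit number. Conversely, no Clifford circuit with $k$ $T$ gates on $n\ge 2k$ qudits goes beyond order $2k+O(\sqrt{k\ln k})$. So each $T$ gate is worth two moments when $d$ is large, and interleaving brings no advantage to leading order. Furthermore, in every prime dimension, including qubits, $k$ copies of an arbitrary nonstabilizer state yield a design of order $k-O(1)$, and this universal rate cannot be improved. As an application, $O(\ln(1/\delta))$ $T$ gates give the empirical mean in fidelity estimation the same confidence $1-\delta$ as the median of means.

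*Introduction*—Ensembles of states that imitate the first $t$ moments of the Haar measure, known as $t$-designs, underlie many protocols based on randomized measurements. The variance in shadow estimation is governed by the third moment [1], and large deviations are governed by higher moments. Clifford orbits are the most convenient ensembles, but they are only guaranteed to be 3-designs for qubits and 2-designs for odd prime $d$ [2,3]. Higher moments must be paid for with magic gates.

Mao, Yi, and Zhu [4,5] studied the most economical way to spend these gates: one random Clifford unitary together with one fixed layer of $T$ gates. They discovered that a single $T$ gate already controls the third moment, uniformly in $d$ and in the qudit number $n$. Their analysis uses an explicit description of the $2d+2$ operators that span the third Clifford commutant. At order $t$ there are about $d^{t^2/2}$ such operators, and the power of their circuit has remained unknown.

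Most work on general $t$ concerns qubits. Haferkamp *et al.* [6] showed that $\tilde O(t^4)$ magic gates interleaved with random Clifford unitaries suffice, and bounds of order $t^2$ followed [7,8]. For one layer of single-qubit gates, the best bound we know is $\tilde O(t^2)$ [9]. A cost of $O(t)$ follows by combining the dilution theorem of Bittel and Leone [10] with a recent construction of Liu [11]. The latter uses several rounds of controlled-$S$ and Toffoli gates on at least $28t$ qubits. In the other direction, about $t/12$ magic gates are known to be necessary [10]. These results leave open both the exchange rate between magic gates and moments and the question of whether a fixed product of magic states achieves linear scaling at all.

In this Letter, we show that the circuit of Ref. [4] produces two moments per $T$ gate as $d$ grows, and that no circuit does better. We also show that every single-qudit magic state, however weak, produces at least one moment per copy.

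*Magic orbits and designs*—Let $d$ be a prime and $D=d^n$. For an ensemble $\mathcal E$ of $n$-qudit pure states, let $Q_t(\mathcal E)=\mathbb E\,(|\phi\rangle\langle\phi|)^{\otimes t}$, and let $Q_t^{\rm H}$ be its Haar counterpart. We use the trace-norm error and the normalized frame potential,
$$
\epsilon_t(\mathcal E):=\|Q_t(\mathcal E)-Q_t^{\rm H}\|_1,\qquad \bar\Phi_t(\mathcal E):=\binom{D+t-1}{t}\operatorname{tr}\bigl[Q_t(\mathcal E)^2\bigr].
$$
The error lies in $[0,2]$ and is nondecreasing in $t$. The Cauchy–Schwarz inequality gives $\epsilon_t^2\le\bar\Phi_t-1$.

Denote by $\mathrm{orb}(\Psi)$ the uniform ensemble on the Clifford orbit of $|\Psi\rangle$. For $d\ge5$, a $T$ gate is $\sum_b\omega^{f(b)}|b\rangle\langle b|$, where $\omega=e^{2\pi i/d}$ and $f$ is a cubic polynomial over $\mathbb F_d$. A random Clifford unitary followed by $k$ parallel $T$ gates, Fourier gates on the same qudits, and a computational-basis measurement realizes the measurement ensemble $\mathrm{orb}(\Psi)$ for a state of the form [4]
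$$
|\Psi\rangle=T_1|+\rangle\otimes\cdots\otimes T_k|+\rangle\otimes|0\rangle^{\otimes(n-k)}.\tag{1}
$$

*Two moments per $T$ gate*—Define
$$
w(t,d):=c_0\Bigl(\sqrt t+\frac{t}{\sqrt{\ln d}}\Bigr),
$$
where $c_0$ is a sufficiently large absolute constant. All proofs are given in the Supplemental Material (SM), using the published results collected in the End Matter.

**Theorem 1.** *Suppose $d\ge5$, $t\ge2$, $k\le n$, and $|\Psi\rangle$ is given by Eq. (1) with arbitrary $T$ gates. If $2k-t\ge w(t,d)$, then*
$$
\epsilon_t(\mathrm{orb}(\Psi))^2\le\bar\Phi_t(\mathrm{orb}(\Psi))-1\le d^{-(2k-t)/200}.
$$

The Clifford commutant is labeled by stochastic Lagrangian subspaces $\mathcal T\le\mathbb F_d^{2t}$ (Appendix A), of which $t!$ correspond to permutations. As in the case $t=3$ [5], each $T$ gate damps the contribution of $\mathcal T$ by a cubic exponential sum, whose modulus is at most
$$
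\kappa(\mathcal T):=\max_{c\in\mathbb F_d^\times}\Bigl|\,\mathbb E_{(x,y)\in\mathcal T}\;\omega^{c\sum_i(x_i^3-y_i^3)}\Bigr|.
$$
Theorem 1 rests on the following estimate.

**Proposition 1.** *Suppose $d\ge5$, $t\ge2$, and $\Delta\ge w(t,d)$. Then*
$$
\sum_{\mathcal T\text{ not a permutation}}\kappa(\mathcal T)^{t+\Delta}\le3\,t!\,d^{-\Delta/160}.
$$

If all subspaces showed square-root cancellation, $\kappa\approx d^{-t/2}$, then the exponent $t$ would just compensate for their number. The difficulty is to count the exceptional subspaces at every level of cancellation without losing a constant factor in the exponent. An exceptional subspace carries a cubic hypersurface with a large singular locus. We show that one tangent space of that locus imposes enough constraints on $\mathcal T$.

The next theorem shows that the factor 2 is optimal. A state has *stabilizer nullity* at most $k$ if a Clifford unitary maps it to $|\phi\rangle\otimes|0\rangle^{\otimes(n-k)}$ [12]. This holds for the output of any Clifford circuit containing $k$ diagonal single-qudit gates, because each such gate commutes with a subgroup of index at most $d$ in the stabilizer group.

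**Theorem 2.** *Suppose $d$ is any prime and every state in $\mathcal E$ has stabilizer nullity at most $k$. If $2k+3\le t\le2n+2$, then*
$$
\tfrac12\epsilon_t(\mathcal E)\ge1-4^t\,t!\,d^{-(t-2k-1)(t-2k-2)/4}.
$$

Let $k_{\min}$ be the smallest number of $T$ gates with which Clifford circuits can achieve $\epsilon_t\le1$ on $n\ge t$ qudits. Theorems 1 and 2 show that
$$
k_{\min}=\Bigl(\frac12+o(1)\Bigr)t\qquad\text{as }t,d\to\infty,
$$
with no relation required between $t$ and $d$. The optimum is attained by a single layer.

The resulting designs are also nearly as small as possible. For $n=k$ the orbit has at most $D^{2k+3}=D^{(1+o(1))t}$ elements. By a rank count, any ensemble with $\epsilon_t\le1$ has at least $D^t/(2\,t!)$ elements.

*One moment per arbitrary magic state*—Next, we drop the cubic structure and include $d=2,3$.

**Theorem 3.** *Suppose $d$ is any prime and $|\psi\rangle$ is any single-qudit nonstabilizer state. There is a constant $c_\psi$ with the following property. If $0<\epsilon<1$,*
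$$
k\ge t+c_\psi\ln(2/\epsilon),\qquad n\ge k+c_\psi\ln(2/\epsilon),
$$
*then the Clifford orbit of $|\psi\rangle^{\otimes k}\otimes|0\rangle^{\otimes(n-k)}$ satisfies $\epsilon_t\le\epsilon$.*

The strength of the magic enters only the additive term. For qubits at fixed error, one layer of $t+O(1)$ ordinary $T$ gates suffices, while $t/2-o(t)$ gates are necessary by Theorem 2. The proof does not use the commutant. We purify the randomness of the Clifford unitary and show that the purifying system can identify the $t$ computational-basis strings, up to their order.

The coefficient of $t$ in Theorem 3 is the best one that holds for all magic states.

**Proposition 2.** *Fix a prime $d$ and $0<\gamma<1$. If $|\psi\rangle$ is sufficiently close to $|0\rangle$, then for $t=\lceil(1+\gamma)k\rceil$ and $n\ge k$, the orbit in Theorem 3 satisfies $\epsilon_t\to2$ as $k\to\infty$.*

*Application to shadow estimation*—Helsen and Walter showed that Clifford shadows can have heavy tails, unlike Haar-random shadows [13]. This is why the median of means is used. Proposition 1 shows that a thin layer of $T$ gates is an alternative.

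**Theorem 4.** *Suppose $d\ge5$, and the fidelity between an arbitrary state $\rho$ and an arbitrary pure target $|\tau\rangle$ is estimated with the measurement ensemble of Eq. (1). Write the single-shot estimator as $\hat o=(1+1/D)Y-1$, where $Y=D|\langle\tau|\phi\rangle|^2$ and $|\phi\rangle$ is the observed state. If $k-t\ge w(t,d)$, then*
$$
\mathbb E\,Y^s\le2\,(s+1)!\qquad\text{for }1\le s\le t-1 .
$$
*Consequently, for $0<\epsilon,\delta<1$, there is a choice $k=O(\ln(2/\delta))$ for which the empirical mean of $O(\epsilon^{-2}\ln(2/\delta))$ shots has error at most $\epsilon$ with probability at least $1-\delta$. The constants are independent of $d$ and of $n\ge k$.*

*Summary*—We showed that, asymptotically, each single-qudit magic state adds between one and two moments to a Clifford orbit. The lower value is approached by weak magic states, and the upper value by $T$ gates of large local dimension. The single layer proposed in Ref. [4] is therefore an asymptotically optimal way to convert $T$ gates into random states.

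Our results concern state designs with additive error, and we have not optimized the constants. For a fixed $d\ge5$ the rate of $T$ gates is determined only up to $O(1/\sqrt{\ln d})$. For qubits and qutrits its position in $[1,2]$ remains open.

# End Matter

*Appendix A: Stabilizer states and the Clifford commutant*—For odd $d$, equip $\mathbb F_d^{2t}$ with the form $\langle z,z'\rangle=\sum_ie_iz_iz_i'$, where $e_i=1$ for $i\le t$ and $e_i=-1$ otherwise. A subspace is Lagrangian if it equals its orthogonal complement. Let $\Sigma_t$ be the set of Lagrangian subspaces containing the all-one vector $\mathbf 1$. It includes the permutation subspaces $\mathcal T_\pi=\{(\pi x,x)\}$. Put $\operatorname{dist}(\mathcal T,\mathcal T')=t-\dim(\mathcal T\cap\mathcal T')$.

On $t$ copies of $N$ qudits, let $R(\mathcal T)=\bigl(\sum_{(x,y)\in\mathcal T}|x\rangle\langle y|\bigr)^{\otimes N}$. For a uniformly random stabilizer state with $N\ge t-1$, Ref. [14] gives
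$$
\mathbb E\,(|S\rangle\langle S|)^{\otimes t}=\frac{\sum_{\mathcal T\in\Sigma_t}R(\mathcal T)}{d^N\prod_{i=0}^{t-2}(d^N+d^i)}.\tag{A1}
$$
The same holds for $d=2$ when isotropy is defined by Hamming weights modulo 4. Taking traces for all large $N$ yields the polynomial identity
$$
\sum_{\mathcal T\in\Sigma_t}x^{\operatorname{dist}(\mathcal T,\mathcal T_{\rm id})}=\prod_{i=0}^{t-2}(1+d^ix).\tag{A2}
$$

The stochastic orthogonal group $O_t(d)$ consists of the matrices that fix $\mathbf 1$ and preserve $x\cdot x$ (modulo 4 if $d=2$). The graphs of its elements belong to $\Sigma_t$. The resulting operators $R(O)$ form a permutation representation that commutes with $U^{\otimes t}$ for every Clifford unitary $U$ [14].

We use three further facts.

* The commutant of the $t$th tensor power of the $k$-qudit Clifford group has dimension $\mathbb E_{M\in\mathrm{Sp}(2k,d)}|\ker(M-1)|^{t-1}$ [2].
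* A bipartite stabilizer state is equivalent, under Clifford unitaries on the two parties, to a product of Bell pairs and states $|0\rangle$ [15].
* If projective tests individually reject a state with probabilities $p_j$, then, performed in sequence, they all accept with probability at least $1-4\sum_jp_j$ [16].

*Appendix B: Exponential sums and point counts*—Let $\mathbb K$ be the algebraic closure of $\mathbb F_d$, with $d\ge5$. Suppose $F$ is a nonzero cubic form on $\mathbb F_d^t$ and $\{\nabla F=0\}\subset\mathbb K^t$ has dimension $\sigma$. Katz's extension of Deligne's theorem [17, Theorem 4] gives
$$
\bigl|\mathbb E_z\,\omega^{F(z)}\bigr|\le c_1^{\,t}\,d^{-(t-\sigma)/2},\tag{B1}
$$
where $c_1$ is an absolute constant.

The degree of a closed subset of $\mathbb K^N$ is the sum of the degrees of its components. We use the following consequences of the Bézout inequality [18].

* A set defined by equations of degree at most 3 has degree at most $3^N$. A set defined by $g$ quadrics has degree at most $2^g$.
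* Passing to the closure of a linear projection does not increase the degree.
* A closed set $V$ contains at most $\deg(V)\,d^{\dim V}$ points of $\mathbb F_d^N$.

# Supplemental Material

In this SM, we first prove Proposition 1 and deduce Theorems 1 and 4. We then prove the converse results and Theorem 3, which are independent of the first part.

## S1. Proof of Proposition 1

Throughout this section $d\ge5$, and products of vectors are taken entrywise.

### A. Auxiliary results

Fix nonzero weights $e_1,\dots,e_m\in\mathbb K$. A set of vectors in $\mathbb K^m$ is *triorthogonal* if $\sum_ie_iw_iw_i'w_i''=0$ for any three of its members, repetitions allowed. The first lemma is related to Kneser's theorem for codes [19]; we give a direct proof.

**Lemma S1.** *Suppose a triorthogonal subspace $W\le\mathbb K^m$ contains $\mathbf 1$ and a vector with distinct entries. Then $\dim W\le2m/5$.*

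*Proof.* Let $s=\dim W$, and let $p_1,\dots,p_m\in\mathbb K^s$ be the columns of a generator matrix. They are nonzero and pairwise nonproportional. Since $\mathbf 1\in W$, we have $\sum_ie_ip_ip_i^\top=0$. Hence, if $I$ indexes a basis among the columns, the remaining columns contain another basis, indexed by $J$.

Let $M_I$ and $M_J$ be the spans of the matrices $p_ip_i^\top$ over $I$ and over $J$. Each has dimension $s$. A generic element $A_0$ of $H=M_I\cap M_J$ has an image $E$ that contains the images of all elements of $H$. The space $E$ has one basis taken from $I$ and one taken from $J$.

Regard elements of $H$ as maps $E^*\to E$. Then $A\mapsto AA_0^{-1}$ embeds $H$ in the algebra of operators on $E$ that are diagonal in both bases. This algebra is spanned by its minimal idempotents. None of them has rank one, since the columns are pairwise nonproportional. Thus $\dim H\le s/2$.

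It follows that the matrices $p_ip_i^\top$ span at least $3s/2$ dimensions. So do the products $ww'$ with $w,w'\in W$, because row rank equals column rank. These products are orthogonal to $W$, whence $s+3s/2\le m$. ∎

**Lemma S2.** *The variety of triorthogonal tuples $(w_1,\dots,w_l)\in(\mathbb K^m)^l$ has dimension at most $lm/2+2m^{3/2}$.*

*Proof.* Take the generic point of a component, viewed as an $l\times m$ matrix. We bound the transcendence degree of its entries over $\mathbb K$. Let $q_a$ be the rank of $\{w_bw_c:b,c\le a\}$, and let $a\in[0,l]$ be the largest index with $q_a\le m/2$.

Let $p_1,\dots,p_m$ be the columns of the first $a$ rows. Choose $q_a$ columns whose matrices $p_jp_j^\top$ span all the $p_ip_i^\top$, and let $E$ be the field generated over $\mathbb K$ by their entries. It has transcendence degree at most $am/2$.

For each $i$, the entries of $p_ip_i^\top$ span at most $q_a$ dimensions over $E$. If $h$ entries of $p_i$ are algebraically independent over $E$, then $h(h+1)/2\le q_a$, so $h\le\sqrt m$. The first $a$ rows therefore contribute at most $am/2+m^{3/2}$.

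Row $a+1$, if present, contributes at most $m$. Each later row satisfies more than $m/2$ independent linear equations over the field of the preceding rows, so it contributes at most $m/2$. Adding these bounds proves the lemma. ∎

### B. The singular locus

Extend the scalars of $\mathcal T\in\Sigma_t$ to $\mathbb K$. Since $\mathcal T=\mathcal T^\perp$, the gradient of the cubic form $\sum_ie_iz_i^3$ on $\mathcal T$ vanishes exactly on
$$
\operatorname{Sing}(\mathcal T)=\{z\in\mathcal T:z^2\in\mathcal T\}.
$$
Write $\sigma=\dim\operatorname{Sing}(\mathcal T)$ and $g=g(\mathcal T)=t-\sigma$, and fix an irreducible component $S$ of dimension $\sigma$.

Partition the $2t$ coordinates into *blocks* by putting $i$ and $j$ together when $z_i=z_j$ on all of $S$. Let $\mathcal A$ be the space of vectors that are constant on blocks. A block is *null* if its signs $e_i$ sum to zero modulo $d$. Let $m_0$ and $m_1$ be the numbers of null and non-null blocks.

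**Lemma S3.** *Let $z$ be a smooth point of $S$ taking distinct values on distinct blocks, and let $W$ be the tangent space of $S$ at $z$. Then:*

*(a) $W\le\mathcal T\cap\mathcal A$, $zW\le\mathcal T$, and $W$ is triorthogonal.*

*(b) For $l=\lfloor\sigma/2\rfloor$ there are $w_1,\dots,w_l\in W$ such that the $2l$ vectors $w_a,zw_a$ are linearly independent.*

*(c) $m_1\le10g$, and $\operatorname{dist}(\mathcal T,\mathcal T_\pi)\le5g$ for some permutation $\pi$.*

*Proof.* (a) The inclusions follow by differentiating the conditions $z\in\mathcal T\cap\mathcal A$ and $z^2\in\mathcal T$ along $S$. Extend $w,w'\in W$ to derivations $\partial,\partial'$ of the local ring of $S$. Differentiating twice gives $u:=\partial\partial'z\in\mathcal T$ and $ww'+zu\in\mathcal T$. For $w''\in W$ we obtain
$$
\langle ww',w''\rangle=-\langle zu,w''\rangle=-\langle u,zw''\rangle=0 .
$$

(b) Suppose $j<l$ pairs have been chosen, with span $V$. Then $\dim V=2j\le\sigma-2$. If no further pair can be added, then $zw\equiv c(w)\,w\pmod V$ for every $w\in W\setminus V$.

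The image of $W$ modulo $V$ has dimension at least 2. Comparing $w$, $w'$, and $w+w'$ for vectors with independent images shows that $c(w)$ is a constant $c$. Thus $(z-c)W\le V$. But multiplication by $z-c$ has a kernel of dimension at most 1 on $\mathcal A$, so $\dim V\ge\sigma-1$, a contradiction.

(c) The set $\operatorname{Sing}(\mathcal T)$ is invariant under the connected group $z\mapsto az+b\mathbf 1$, and hence so is $S$. Therefore $\mathbf 1,z\in W$. By Lemma S1, the restriction of $W$ to the non-null blocks has dimension at most $2m_1/5$. In particular, $\sigma\le m_0+2m_1/5$.

Call a block *balanced* if its signs sum to zero as integers. Let $m_0'$ count the null blocks that are not balanced. These have size at least $d\ge5$, so $2m_0+3m_0'+m_1\le2t$. It follows that
$$
g\ge\tfrac32m_0'+\tfrac1{10}m_1 .
$$
The vectors of $W$ supported on balanced blocks form a space of dimension at least $\sigma-m_0'-2m_1/5\ge t-5g$. They lie in $\mathcal T_\pi$ for any $\pi$ that matches opposite signs within each balanced block. ∎

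By (c), every nonpermutation subspace has $g\ge1$.

### C. Counting subspaces

**Lemma S4.** *For an absolute constant $c_2$, the number of $\mathcal T\in\Sigma_t$ with $g(\mathcal T)=g$ is at most $c_2^{\,t^2}d^{\,gt/2+70g^{3/2}}$.*

*Proof.* Classify these subspaces by three pieces of data:

* the block partition;
* a set of $t$ coordinates onto which $\mathcal T$ projects bijectively, which specifies an affine chart of the Grassmannian;
* a set $J$ of $\sigma$ coordinates onto which $W$ projects bijectively.

There are at most $(2t)^{2t}16^t$ classes. Fix one of them, and put $l=\lfloor\sigma/2\rfloor$.

Let $\mathcal I$ be the variety of tuples $(\mathcal L,z,w_1,\dots,w_l)$ with the following properties. The subspace $\mathcal L\le\mathbb K^{2t}$ is a Lagrangian in the chart. The vectors $z,w_a$ lie in $\mathcal A$, and the $w_a$ are triorthogonal. The $2l$ vectors $w_a,zw_a$ are independent and lie in $\mathcal L$.

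The vector $z$ has $m_0+m_1\le t+m_1/2$ parameters. By Lemma S2, applied to the non-null blocks, the $w_a$ have at most
$$
lm_0+lm_1/2+2m_1^{3/2}\le lt+2m_1^{3/2}
$$
parameters. The Lagrangians containing a given isotropic space of dimension $2l$ form a variety of dimension $\binom{t-2l}{2}\le g(g+1)/2$. Therefore
$$
\begin{aligned}
\dim\mathcal I-\sigma(l+1)&\le g+\frac{m_1}2+lg+2m_1^{3/2}+\frac{g(g+1)}2\\
&\le\frac{gt}2+70g^{3/2},
\end{aligned}\tag{S1}
$$
where we used $l\le(t-g)/2$ and $m_1\le10g$.

Map $\mathcal I$ to $\mathbb K^{\sigma(l+1)}$ by recording the $J$-coordinates of $z,w_1,\dots,w_l$. For each $\mathcal T$ in the class, the tuples with $\mathcal L=\mathcal T$ already have dense image. Indeed, by Lemma S3 they include a dense open subset of the $l$-fold tangent bundle of the smooth part of $S$, and the projection $S\to\mathbb K^J$ has generically bijective differential.

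The class is finite, so a generic fiber of this map contains a tuple for every $\mathcal T$ in the class. The dimension of that fiber is bounded by Eq. (S1). It is an open subset of a set defined by equations of degree at most 3 in at most $4t^2$ variables, so its closure has degree at most $3^{4t^2}$. Projecting to the chart and counting $\mathbb F_d$-points as in Appendix B proves the lemma. ∎

The factor $c_2^{\,t^2}$ is too large for subspaces close to a permutation. The next two lemmas treat them separately. The first is an instance of the relation between analytic and geometric rank [20].

**Lemma S5.** *Every $\mathcal T\in\Sigma_t$ satisfies $\kappa(\mathcal T)\le d^{-g/8}$.*

*Proof.* Two applications of the Cauchy–Schwarz inequality (Weyl differencing) give $\kappa^4\le\Pr_{z,w\in\mathcal T}[zw\in\mathcal T]$. Over $\mathbb K$, the cone $\{(z,w)\in\mathcal T^2:zw\in\mathcal T\}$ meets the diagonal in $\operatorname{Sing}(\mathcal T)$, so its codimension is at least $g$. Then $g$ generic linear combinations of its defining quadrics cut out a set of codimension $g$ and degree at most $2^g$. Hence $\kappa^4\le(2/d)^g\le d^{-g/2}$. ∎

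**Lemma S6.** *For every permutation $\pi$ and every $r\ge1$,*
$$
\sum_{\mathcal T:\ \operatorname{dist}(\mathcal T,\mathcal T_\pi)=r}\kappa(\mathcal T)^t\le\bigl(8^td^{5r}\bigr)^r .
$$

*Proof.* We may take $\pi={\rm id}$. Use the coordinates $s=x+y$ and $h=x-y$. A Lagrangian at distance $r$ has the form
$$
\mathcal T(V,B)=\{(s,h):h\in V,\ \ s\cdot h'=B(h,h')\ \text{ for all }h'\in V\},
$$
where $V\le\mathbb F_d^t$ has dimension $r$ and $B$ is an alternating form on $V$. The cubic form is $F=\frac c4\sum_i(3h_is_i^2+h_i^3)$. Expanding the constraint on $s$ in characters gives
$$
\mathbb E_{\mathcal T(V,B)}\,\omega^F=d^{-r}\sum_{h,h'\in V}\omega^{-B(h,h')}\;\mathbb E_{s\in\mathbb F_d^t}\,\omega^{F+s\cdot h'}.\tag{S2}
$$
The last average factorizes over coordinates. Each coordinate with $(h_i,h_i')\ne0$ contributes a factor of modulus at most $d^{-1/2}$.

Let $V_0$ be the span of the vectors in $V$ of weight less than $4r$, and put $r_0=\dim V_0$. The terms of the sum in Eq. (S2) with $(h,h')\notin V_0^2$ have total modulus at most $d^{2r}d^{-2r}=1$. The other terms add up to a number of modulus at most $d^{r_0}$, by Eq. (S2) applied to $\mathcal T(V_0,B|_{V_0})$. Thus $\kappa\le2d^{-(r-r_0)}$.

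For given $r_0$, the number of pairs $(V,B)$ is at most $(2^td^{4r})^{r_0}\,d^{t(r-r_0)}\,d^{r^2/2}$. The required sum is therefore at most $(r+1)\,2^t\,2^{tr}d^{9r^2/2}\le(8^td^{5r})^r$. ∎

### D. Completion of the proof

*Proof of Proposition 1.* First consider the subspaces with $1\le g\le\Delta/2000$. By Lemma S3(c), each lies at a distance $r$ from some $\mathcal T_\pi$, where $1\le r\le5g\le\Delta/400$. Lemma S5 gives $\kappa^\Delta\le d^{-r\Delta/40}$. By Lemma S6, their total contribution is at most
$$
t!\sum_{r\ge1}\bigl(8^td^{-\Delta/80}\bigr)^r\le2\,t!\,d^{-\Delta/160},
$$
because $8^t\le d^{\Delta/160}$ when $c_0$ is large.

Subspaces with $g>\Delta/2000$ exist only if $\Delta<2000t$. By Eq. (B1) and Lemma S4, they contribute at most
$$
\sum_{\Delta/2000<g\le t}c_1^{\,t(t+\Delta)}c_2^{\,t^2}\,d^{-g(\Delta/2-70\sqrt t)}\le c_3^{\,t^2}d^{-\Delta^2/8000}\le d^{-\Delta},
$$
where $c_3$ is absolute. The first inequality uses $\Delta\ge280\sqrt t$. The second uses $\Delta^2\ln d\ge c_0^2t^2$ and $\Delta\ge c_0$. Adding the two contributions completes the proof. ∎

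## S2. Proofs of Theorems 1 and 4

Let $|S\rangle$ be a uniformly random stabilizer state on $n+n$ qudits, and let $K$ be its Schmidt rank. By Appendix A, conditional on $K$, it is the vectorization of $K^{-1/2}U_1PU_2$. Here $P$ is a fixed projector of rank $K$, and $U_1,U_2$ are independent uniform Clifford unitaries.

Stabilizer states form a 2-design, so the average reduced purity is $\mathbb E[1/K]=2D/(D^2+1)\le2/D$. With $p=\Pr[K=D]$, this gives $p+(1-p)d\le2$, and hence $p\ge3/4$.

On $\mathcal T\in\Sigma_t$, the terms of degree at most two in $\sum_i[f(x_i)-f(y_i)]$ vanish. The state in Eq. (1) therefore satisfies
$$
\bigl|\langle\Psi|^{\otimes t}R(\mathcal T)|\Psi\rangle^{\otimes t}\bigr|\le\kappa(\mathcal T)^k,\tag{S3}
$$
and so does its complex conjugate $\bar\Psi$.

*Proof of Theorem 1.* Put $\Delta=2k-t$ and $\xi=D^2|\langle S|\Psi\otimes\bar\Psi\rangle|^2$. Equations (A1) and (S3) and Proposition 1 yield
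$$
\mathbb E\,\xi^t\le\sum_{\mathcal T\in\Sigma_t}\kappa(\mathcal T)^{2k}\le t!\,\bigl(1+3d^{-\Delta/160}\bigr).
$$
Let $Q=Q_t(\mathrm{orb}(\Psi))$. Then
$$
\mathbb E[\xi^t\mid K]=(D^2/K)^t\operatorname{tr}\bigl[(P^{\otimes t}QP^{\otimes t})^2\bigr].
$$
For $K=D$ this equals $D^t\operatorname{tr}Q^2$. In general, $P^{\otimes t}QP^{\otimes t}$ has rank at most $\binom{K+t-1}t$. Its trace is at least $(K/D)^t$ by Jensen's inequality. Thus
$$
\mathbb E[\xi^t\mid K]\ge K^t\Big/\binom{K+t-1}t\ge t!\Bigl(1-\frac{t^2}{2K}\Bigr).
$$
Averaging over $K$ and using $p\ge3/4$, we find
$$
\frac{D^t\operatorname{tr}Q^2}{t!}-1\le\frac43\Bigl(3d^{-\Delta/160}+\frac{t^2}D\Bigr).
$$
Finally, $\bar\Phi_t\le e^{t^2/(2D)}D^t\operatorname{tr}(Q^2)/t!$. Since $D\ge d^{\Delta/2}$, $t\le\Delta^2$, and $\Delta\ge c_0$, the theorem follows. ∎

*Proof of Theorem 4.* For any unit vectors $\tau_1,\dots,\tau_t$ on $n$ qudits,
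$$
|\langle\tau_1\otimes\cdots\otimes\tau_t|R(\mathcal T)|\tau_1\otimes\cdots\otimes\tau_t\rangle|\le1 .
$$
Indeed, the left side is a sum over $\mathcal T^n$ of products of $2t$ amplitudes. Choose $t$ coordinates onto which $\mathcal T$ projects bijectively. By self-duality, the other $t$ coordinates have the same property. The Cauchy–Schwarz inequality across this partition gives the bound.

Now condition on $K=D$ and use Eqs. (A1) and (S3) and Proposition 1 with $\Delta=k-t$. We obtain
$$
\mathbb E_{\phi\sim\mathrm{orb}(\Psi)}\prod_{i=1}^tD|\langle\tau_i|\phi\rangle|^2\le\frac1p\sum_{\mathcal T\in\Sigma_t}\kappa(\mathcal T)^k\le2\,t! .
$$
The hypothesis persists when $t$ is lowered to $s+1$. The observed state has density $D\langle\phi|\rho|\phi\rangle$ relative to the orbit, so decomposing $\rho$ into pure states gives $\mathbb E\,Y^s\le2(s+1)!$.

Let $j$ be the least even integer with $j\ge\ln(2/\delta)$. Set $t=j+1$ and $k=\lceil t+w(t,d)\rceil=O(j)$. The centered estimator $\eta=\hat o-\mathbb E\,\hat o$ satisfies $|\mathbb E\,\eta^s|\le s!\,b^s$ for $s\le j$, with $b=16$. For $N\ge j$ independent shots and $z=\sqrt{j/N}/(2b)$, comparing coefficients of generating functions gives
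$$
\mathbb E\Bigl(\sum_{i=1}^N\eta_i\Bigr)^j\le j!\,z^{-j}\Bigl(1+\sum_{s\ge2}(bz)^s\Bigr)^N\le(4eb^2jN)^{j/2}.
$$
By Markov's inequality, the failure probability is at most $e^{-j}\le\delta$ once $N\ge4e^3b^2j/\epsilon^2$. ∎

## S3. Proofs of Theorem 2 and Proposition 2

We test the state with a projector from the group algebra of $G=O_t(d)$. The underlying duality between $G$ and the Clifford group is developed in Refs. [14,21].

**Lemma S7.** *Suppose $t\le2n+2$ and $\Pi\in\mathbb C[G]$ is an orthogonal projector of rank $N$ in the regular representation. Then*
$$
\operatorname{tr}\bigl[R(\Pi)Q_t^{\rm H}\bigr]\le2^t\,t!\,\Bigl(N\,d^{-\binom{t-1}2}\Bigr)^{1/2}.
$$

*Proof.* We first note that $|G|\ge2^{-t}d^{\binom{t-1}2}$, by the standard orders of orthogonal groups.

* For odd $d$, the full orthogonal group has order at least $d^{\binom t2}$, and the orbit of $\mathbf 1$ has at most $2d^{t-1}$ elements.
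* For $d=2$ and odd $t$, the group $G$ is the orthogonal group of the nondegenerate form $|x|/2\bmod2$ on even-weight vectors. Its order is at least $\frac12\,2^{\binom{t-1}2}$.
* For $d=2$ and even $t$, use the subgroup $O_{t-1}(2)$.

Write $\Pi=\sum_Oc_OO$, so that $\sum_O|c_O|^2=N/|G|$. We have $Q_t^{\rm H}\le t!/D^t$ and $\operatorname{tr}R(O)=D^{t-\operatorname{rank}(O-1)}$. The Cauchy–Schwarz inequality and Eq. (A2) with $x=D^{-2}$ give
$$
\operatorname{tr}\bigl[R(\Pi)Q_t^{\rm H}\bigr]\le t!\,\Bigl(\frac N{|G|}\prod_{i=0}^{t-2}(1+d^{i-2n})\Bigr)^{1/2}.
$$
Each factor in the product is at most 2, which proves the lemma. ∎

*Proof of Theorem 2.* Let $\Pi$ be the sum of the central idempotents of those irreducible representations of $G$ that occur on $t$ copies of $k$ qudits. The operators $R(O)$ fix $|0\rangle^{\otimes t}$ on each qudit and commute with Clifford tensor powers. Hence $\operatorname{tr}[R(\Pi)Q_t(\mathcal E)]=1$.

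The rank $N$ equals the dimension of the algebra spanned by the $k$-qudit operators $R(O)$. This algebra lies in the Clifford commutant, so Appendix A gives $N\le\mathbb E_M|\ker(M-1)|^{t-1}$.

The graph of $M\in\mathrm{Sp}(2k,d)$ is a Lagrangian in a symplectic space of dimension $4k$, at distance $\operatorname{rank}(M-1)$ from the diagonal. The distance generating function of all such Lagrangians is $\prod_{i=1}^{2k}(1+d^ix)$. Since $|\mathrm{Sp}(2k,d)|\ge d^{k(2k+1)}/2$, we obtain
$$
N\le2\,d^{2k(t-1)-k(2k+1)}\prod_{i=1}^{2k}(1+d^{i-t+1})\le2^t\,d^{\binom{t-1}2-\binom{t-2k-1}2}.
$$
Lemma S7 now proves the theorem. ∎

*Proof of Proposition 2.* Put $\beta=\gamma^2/8$. Choose $\psi$ so close to $|0\rangle$ that its computational-basis distribution has base-$d$ entropy less than $\beta$. By typicality, the $t$-fold tensor power of $|\psi\rangle^{\otimes k}\otimes|0\rangle^{\otimes(n-k)}$ is within $o(1)$ of a vector $\Theta$ supported on at most $d^{\beta tk}$ basis states.

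These basis states are $t\times k$ matrices, on whose columns $G$ acts by isometries. The $j$th independent column of an image obeys $j-1$ independent linear constraints. So each $G$-orbit has at most $d^{tk-k(k-1)/2}$ elements.

The annihilator of $\Theta$ in $\mathbb C[G]$ is a left ideal, and thus equals $\mathbb C[G](1-\Pi)$ for an orthogonal projector $\Pi$. Its rank is
$$
N=\dim\bigl(\mathbb C[G]\,\Theta\bigr)\le d^{\beta tk+tk-k(k-1)/2}.
$$
The test $R(\Pi)$ accepts the whole Clifford orbit with probability $1-o(1)$. On the other hand,
$$
\log_dN-\binom{t-1}2\le\beta tk-\frac{(t-k)^2}2+O(k)\le-\frac{\gamma^2k^2}4+O(k).
$$
By Lemma S7, the test accepts Haar-random states with probability $o(1)$. ∎

## S4. Proof of Theorem 3

We keep the classical randomness in superposition, as in the purification method for random oracles [22].

Put $\chi(a,b)=\langle\psi|X^aZ^b|\psi\rangle$, where $X$ and $Z$ are the shift and phase operators. Since $\psi$ is not a stabilizer state, $\lambda:=\max_{(a,b)\ne0}|\chi(a,b)|<1$. Define
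$$
\theta_w=\frac{1+(d-1)\lambda^{w-1}}d,\qquad\eta=\sum_{v\in\mathbb F_d^t,\ |v|\ge2}\theta_{|v|}^{\,k},
$$
where $|v|$ is the Hamming weight.

**Lemma S8.** *For $t\le k\le n$, the orbit in Theorem 3 satisfies $\epsilon_t=O\bigl(\sqrt{\eta+d^{k-n}}\bigr)$, with an absolute constant.*

*Proof.* **Step 1: purification.** Write $|\psi\rangle=d^{-1/2}\sum_bf(b)|b\rangle$, and put $\hat x=(1,x)$ for $x\in\mathbb F_d^n$. Introduce an environment holding vectors $\ell_1,\dots,\ell_k\in\mathbb F_d^{n+1}$ and a matrix $A\in\mathbb F_d^{(n+1)\times(n+1)}$. Its inner product is defined by the uniform probability measure. For $\mathbf x=(x_1,\dots,x_t)$ set
$$
e_{\mathbf x}(\ell,A)=\prod_{i=1}^t\Bigl[\omega^{\hat x_i^\top A\hat x_i}\prod_{a=1}^kf(\ell_a\cdot\hat x_i)\Bigr],\qquad \Xi=D^{-t/2}\sum_{\mathbf x}|\mathbf x\rangle\otimes e_{\mathbf x}.
$$

Let $P_{\rm E}$ project onto those $\ell$ for which the affine forms $\ell_a\cdot\hat x$ have independent linear parts. For each such $(\ell,A)$, the system holds $t$ copies of a state in the Clifford orbit. Hence $1\ge\|P_{\rm E}\Xi\|^2\ge1-d^{k-n}$.

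Let $P_{\rm S}$ project onto the tuples for which $\hat x_1,\dots,\hat x_t$ are linearly independent. We call these tuples *good*. For good $\mathbf x$ we have $\|e_{\mathbf x}\|=1$, so $1\ge\|P_{\rm S}\Xi\|^2\ge1-d^{t-n}$.

If $P_{\rm E}\Xi$ is measured in the computational basis, the values $\ell_a\cdot\hat x_i$ are independent samples from $|\langle b|\psi\rangle|^2$. A relation $\sum_iv_i\hat x_i=0$ with $v\ne0$ requires $|v|\ge2$, and it forces $\sum_iv_i\,\ell_a\cdot\hat x_i=0$ for every $a$. By Fourier inversion, this has probability
$$
\Bigl(\frac1d\sum_c\prod_i\chi(0,cv_i)\Bigr)^k\le\theta_{|v|}^k .
$$
Thus $\|(1-P_{\rm S})P_{\rm E}\Xi\|^2\le\eta$. The two projectors commute, so
$$
\|P_{\rm S}\Xi-P_{\rm E}\Xi\|^2\le d^{k-n}+2\eta.\tag{S4}
$$

**Step 2: the environment identifies a good tuple as a set.** A Fourier measurement of the register $A$ returns $\Gamma=\sum_i\hat x_i\hat x_i^\top$ with certainty. List the vectors $u=\Gamma\mu$ that have first coordinate 1 and satisfy $\mu\cdot u=1$, fixing one $\mu$ for each $u$.

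On a register $\ell_a$, let $Z_u$ multiply by $\omega^{\ell_a\cdot u}$, and let $X_u$ translate by $\mu$. These operators obey the relations of a single qudit. Therefore
$$
P_u=\frac1d\sum_{a,b}\chi(a,b)^*X_u^aZ_u^b
$$
is a projector, the image of $|\psi\rangle\langle\psi|$ in the algebra they generate. The list and the projectors depend only on $\Gamma$.

Put $v_i=\mu\cdot\hat x_i$, so that $u=\sum_iv_i\hat x_i$ and $\sum_iv_i=1$. In the coordinates $(\ell_a\cdot\hat x_i)_{i=1}^t$, each register is in the state $\psi^{\otimes t}$, and it is uniform in the remaining directions. On such states $X_u$ and $Z_u$ act as $\bigotimes_iX^{v_i}$ and $\bigotimes_iZ^{v_i}$. The acceptance probability of $P_u$ is therefore
$$
\frac1d\sum_{a,b}\chi(a,b)^*\prod_i\chi(v_ia,v_ib).
$$

If $|v|=1$, then $u$ is one of the $\hat x_i$ and this probability is 1. Every $\hat x_i$ appears in the list, because $\mathbf x$ is good. If $|v|\ge2$, the probability is at most $\theta_{|v|}$. To see this, bound all but one of the nontrivial factors in the product by $\lambda$, and apply the Cauchy–Schwarz inequality with $\sum_{(a,b)\ne0}|\chi(a,b)|^2=d-1$.

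Measure $P_u^{\otimes k}$ for all listed $u$ in sequence, and record the set of accepted vectors. By the quantum union bound in Appendix A, the record equals $\{\hat x_1,\dots,\hat x_t\}$ with probability at least $1-4\eta$.

**Step 3: conclusion.** We may assume $\eta<1/4$. Implement the measurement of Step 2 as an isometry $\mathcal V$ on the environment. Project $\mathcal Ve_{\mathbf x}$ onto the correct record and normalize it to obtain $e'_{\mathbf x}$. Then $\|\mathcal Ve_{\mathbf x}-e'_{\mathbf x}\|^2\le8\eta$. The vector $e'_{\mathbf x}$ depends only on the set $\{x_i\}$, and vectors belonging to different sets are orthogonal.

Thus $\mathcal VP_{\rm S}\Xi$ is within $\sqrt{8\eta}$ of a vector whose reduced operator on the system is
$$
\frac{t!}{D^t}P_{\rm S}P_{\rm sym},
$$
where $P_{\rm sym}$ projects onto the symmetric subspace. Comparing ranks shows that this operator differs from $Q_t^{\rm H}$ in trace norm by at most $2d^{t-n}+t^2/D=O(d^{k-n})$.

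By Eq. (S4), the reduced operator of $P_{\rm E}\Xi$ is within $O(\sqrt{\eta+d^{k-n}})$ of $Q_t^{\rm H}$. The Clifford twirl maps this operator to $\|P_{\rm E}\Xi\|^2$ times the moment operator of the orbit. The twirl fixes $Q_t^{\rm H}$ and does not increase the trace norm, which proves the lemma. ∎

*Proof of Theorem 3.* Let $w_0=O_\psi(\ln k)$ be the least integer with $\lambda^{w_0-1}\le1/(dk)$. For $w\ge w_0$ we have $\theta_w^k\le3d^{-k}$, so vectors of these weights contribute at most $3d^{t-k}$ to $\eta$.

Since $t\le k$, there are at most $w_0(kd)^{w_0}=e^{O_\psi(\ln^2k)}$ other vectors. Each contributes at most $\theta_2^k$, and $\theta_2<1$. Hence
$$
\eta\le3d^{t-k}+O_\psi\bigl(\theta_2^{k/2}\bigr).
$$
For sufficiently large $c_\psi$, the hypotheses of the theorem and Lemma S8 give $\epsilon_t\le\epsilon$. ∎
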